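# Three Is a Crowd: The Sample Cost of Stacking PEFT Modules on Linear Backbones

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous mixtures for parameter-efficient fine-tuning (PEFT) activate only a few modules, because stacking all of them often works poorly. We determine what stacking costs on linear backbones. A rank-$r$ update of a $d\times d$ map is learned from noiseless Gaussian examples by $k$ over-parameterized modules with additive effects, trained to global optimality with weight decay.

Take the worst case over tasks and over backbones with a large fixed condition bound, and consider sample sizes below a constant times $d^2$. Relative error $\varepsilon$ then takes $O(rd)$ examples for $k=1$ and $\Theta(rd\log(1/\varepsilon))$ for $k=2$. For $k\ge3$ it takes $rd$ times a power of $1/\varepsilon$, and the exponent tends to $2$ as the condition bound grows. The lower bound is attained by LoRA, a prefix and an adapter in one linear-attention block, on a task that each of them alone learns exactly from $O(rd)$ examples. A version of it survives learned input-independent gates.

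For adapters in any well-conditioned deep linear network, we characterize the worst rank-one learning curve, up to constant powers and a rescaling of the sample size, by the spectrum of one explicit matrix. It follows that three adapters in a random linear residual network have rank-one tasks whose error decays only polynomially.

## 1 Introduction

LoRA (Hu et al., 2022), adapters (Houlsby et al., 2019) and prefixes (Li & Liang, 2021) modify different parts of a frozen network, so it is natural to combine them (Mao et al., 2022). The federated method Hermes (Anonymous, 2027) adds their block-level effects and lets each client activate $k$ of the three. Its authors report that the full stack does not reliably match the best single module, and that $k=2$ works best.

Their analysis shows that a stack is at least as expressive as its members, and that first-order updates of different modules can cancel. Neither fact says that anything is lost by stacking. This leaves open the question on which the case for selection rests:

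> If every module in a pool can learn a task from few examples, can their stack learn it too?

In the linear model of Section 2 the answer is no, and the main break occurs between two modules and three. For $Crd\le n\le cd^2$ examples, the worst case is as follows.

| Active modules | Relative error | Examples for error $\varepsilon$ |
|---|---|---|
| $1$ | $0$ | $O(rd)$ |
| $2$ | $\exp(-\Theta(n/rd))$ | $\Theta(rd\log(1/\varepsilon))$ |
| $\ge3$ | $(rd/n)^{1/2+o(1)}$ | $rd\,\varepsilon^{-2+o(1)}$ |

Constants depend on $k$ and on a sufficiently large condition bound $\kappa$, and $o(1)$ refers to $\kappa\to\infty$. The first row is known (Recht et al., 2010; Cai & Zhang, 2015). To our knowledge the other two are new.

The cause is cancellation at the optimum. Under weight decay, the cheapest representation of a rank-one update can consist of high-rank pieces that almost cancel. Two modules have one relative geometry, and its powers generate only linearly many directions. Three modules have two relative geometries, and their products can generate exponentially many.

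Our contributions, all within this model, are the following.

- We prove the upper and lower bounds in the table. The lower bounds use LoRA, prefix and adapter modules and hold for every weight-decay strength (Theorem 3.1).
- For each well-conditioned adapter chain, we bound the worst rank-one learning curve from both sides by the spectrum of a Krylov Gramian (Theorem 3.2).
- We show that polynomial rates occur on random backbones, that Top-2 can beat both Top-1 and the full stack on a single task, and that learned input-independent gates do not remove the slowdown (Section 4).

## 2 Motivation

**Block-level effects.** A *module* is a pair $(P,Q)$ of frozen $d\times d$ matrices. It adds $PUV^\top Q$ to the frozen map $W_0$, where $U$ and $V$ are trained. As in the block-level interface of Hermes, a *stack* of $k$ modules computes
$$W=W_0+\sum_{m=1}^kP_mU_mV_m^\top Q_m.\tag{1}$$
Fixed gates and module-specific weight decay can be absorbed into $P_m$.

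An *attention block* is a map $W_0=W_{\rm out}W_OMW_QW_{\rm in}$, where $M$ is the sum of value–key products of linear attention over a fixed context. It has three modules.

| Type | Change | $P$ | $Q$ |
|---|---|---|---|
| LoRA | $W_Q\to W_Q+UV^\top$ | $W_{\rm out}W_OM$ | $W_{\rm in}$ |
| Prefix | $M\to M+UV^\top$ | $W_{\rm out}W_O$ | $W_QW_{\rm in}$ |
| Adapter | $W_O\to(I+UV^\top)W_O$ | $W_{\rm out}$ | $W_OMW_QW_{\rm in}$ |

An *adapter chain* places linear adapters at $k$ depths of an invertible deep linear network. Its modules satisfy $P_mQ_m=W_0$.

**Training.** A *task* is a nonzero matrix $\Delta$. An example consists of an input $x_i$, a readout direction $a_i$ and the label $y_i=a_i^\top(W_0+\Delta)x_i$. All $a_i$ and $x_i$ are independent $N(0,I_d)$ vectors. The clients that share the task hold $n$ examples in total and minimize
$$\sum_{i=1}^n(a_i^\top Wx_i-y_i)^2+\frac\lambda2\sum_{m=1}^k\big(\|U_m\|_F^2+\|V_m\|_F^2\big).\tag{2}$$
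By $\lambda=0$ we mean minimizing the penalty subject to zero loss. Each $U_m$ and $V_m$ has at least $\min\{d,\sqrt{2n}\}$ columns. Let $\hat\Delta_\lambda=W-W_0$ at a global minimizer, and put
$$\mathrm{err}_\lambda=\|\hat\Delta_\lambda-\Delta\|_F/\|\Delta\|_F .$$
Thus $\mathrm{err}_\lambda^2$ is the normalized test loss. Our statements hold for all global minimizers, so they apply to every federated protocol that solves (2).

**What stacking changes.** Let $\|\cdot\|_*$ be the nuclear norm, and define
$$R(X)=\min\Big\{\sum_m\|A_m\|_*:\ X=\sum_mP_mA_mQ_m\Big\}.\tag{3}$$
A minimizing tuple $(A_m)$ is an *optimal decomposition* of $X$. The estimator $\hat\Delta_\lambda$ minimizes the loss plus $\lambda R$. At width $d$ this follows from $\|A\|_*=\min_{UV^\top=A}\frac12(\|U\|_F^2+\|V\|_F^2)$. At width $\sqrt{2n}$, fix the $n$ optimal predictions and write the remaining problem as a semidefinite program. With $n$ equality constraints it has an optimal solution of rank $\rho$ with $\rho(\rho+1)/2\le n$ (Barvinok, 1995; Pataki, 1998).

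Extra width therefore changes nothing, and neither does repeating a module. The separations below come from heterogeneity and not from parameter count.

## 3 Methodology

### 3.1 Assumptions

Write $\|\cdot\|$ for the operator norm.

**A1 (Regularity).** A stack is *$\kappa$-regular* if $\|P_m\|,\|Q_m\|,\|Q_m^{-1}\|\le\kappa$ for all $m$ and $\sum_mP_mP_m^\top\succeq\kappa^{-2}I$. It is *$\kappa$-conditioned* if also $\|P_m^{-1}\|\le\kappa$ for all $m$. In that case every nonempty sub-stack is $\kappa$-regular.

**A2 (Balance).** A stack is *balanced* if there is a matrix $Z$ for which every $P_m^\top ZQ_m^\top$ is orthogonal. Every adapter chain is balanced, with $Z=W_0^{-\top}$. Among the theorems, only Theorem 3.2(b) assumes this.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $k$ and may change between occurrences.

### 3.2 The Krylov Gramian

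Set $N=(\sum_mQ_m^\top Q_m)^{1/2}$ and $G_m=N^{-1}Q_m^\top Q_mN^{-1}$, so that $\sum_mG_m=I$. Let $E$ be the orthogonal projector onto the row space of $\Delta N^{-1}$. The *Krylov Gramian* is
$$\Gamma=\sum_{w}2^{-|w|}G_wEG_w^\top,\qquad\text{so that}\qquad \Gamma=E+\tfrac12\sum_mG_m\Gamma G_m.\tag{4}$$
Here $w$ runs over finite words in $\{1,\dots,k\}$, including the empty word, and $G_w$ is the corresponding product. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$, with $\gamma_j=0$ for $j>d$.

### 3.3 Learning Guarantees

**Theorem 3.1 (One, two and three modules).** *Put $\nu=n/(rd)$.*

*(a) If $n\ge Crd$, then with probability at least $0.9$, simultaneously for all $\kappa$-regular stacks of $k$ modules and all tasks of rank at most $r$,*
$$\mathrm{err}_0\le\begin{cases}0,&k=1,\\ Ce^{-c\nu},&k=2,\\ C\nu^{-1/2-c},&k\ge3.\end{cases}$$

*(b) There are absolute constants $\kappa,c,C$ with the following property. Fix two of the three types, and let $rd\le n\le cd^2$. There are an attention block with $\kappa$-conditioned modules and a rank-$r$ task on which, with probability at least $0.9$, the stack of these two types has $\mathrm{err}_\lambda\ge ce^{-C\nu}$ for all $\lambda\ge0$.*

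*(c) For every $\alpha\in(0,1]$ there are $\kappa$ and $c$, depending only on $\alpha$, with the following property. Let $rd\le n\le cd^2$. There are an attention block with $\kappa$-conditioned modules and a rank-$r$ task on which, with probability at least $0.9$, the stack of all three types has*
$$\mathrm{err}_\lambda\ge c\,\nu^{-1/2-\alpha}\qquad\text{for all }\lambda\ge0 .$$
*This remains true if each $P_m$ and $Q_m$ is perturbed by at most $c\nu^{-\alpha}$ in operator norm.*

*The instances in (b) and (c) obey the same lower bounds when trained on fewer than $n$ examples.*

**Interpretation.** Part (a) applies to every sub-stack of the block in (c). Take $r=1$, $\alpha=1/4$, $n=\lfloor cd^2\rfloor$ and large $d$, and ask for error $1/d$. On the same block and task, every single module needs $O(d)$ examples and every pair needs $O(d\log d)$. The full stack needs $\Omega(d^2)$, which is the order needed to learn an arbitrary matrix. Repeating modules extends (c) to every $k\ge3$.

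The next theorem replaces the worst case by a statement about each backbone.

**Theorem 3.2 (The learning curve of a given stack).** *Fix a $\kappa$-regular stack and a vector $v\ne0$. Let $\Gamma$ be the Gramian common to all tasks $bv^\top$, $b\neq0$.*

*(a) If $n\ge Cd$, then with probability at least $0.9$ every such task has $\mathrm{err}_0\le C\,\gamma_{\lceil cn/d\rceil}^{\,c}$.*

*(b) If the stack is balanced, one such task has the following property. For each $n$, with probability at least $0.9$, $\mathrm{err}_\lambda\ge c\,\gamma_{\lceil Cn/d\rceil}^{\,C}$ for all $\lambda\ge0$.*

**Interpretation.** For an adapter chain, the worst error on input direction $v$ decays exponentially or polynomially according as the spectrum of $\Gamma$ does. That spectrum depends only on $v$ and the frozen weights.

## 4 Case Studies

The first result shows that slow learning does not require a specially built backbone.

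**Theorem 4.1 (Random backbones).** *Fix $s\in(0,1/4]$. Let $W_i=I+s\,\Xi_i/\sqrt d$ for $i=1,2$, where $\Xi_1,\Xi_2$ are independent standard Gaussian matrices. Put adapters before, between and after the two layers of $W_0=W_2W_1$. With probability at least $1-3e^{-d/2}$, this stack is $16$-conditioned, and for every $v\ne0$ there is a task $bv^\top$ with the following property. For each $d\le n\le cd^2$, with probability at least $0.9$ over the data,*
$$\mathrm{err}_\lambda\ge c\,(d/n)^C\qquad\text{for all }\lambda\ge0 .$$
*The constants depend only on $s$.*

By Theorem 3.1(a), any two of these adapters have error at most $Ce^{-cn/d}$ once $n\ge Cd$.

The second result adds directions that some modules can barely reach. Two modules are then needed, while three are too many.

**Proposition 4.2 (Top-2 beats Top-1 and the full stack).** *Fix $\alpha\in(0,1]$ and let $Cd\le n\le cd^2$, with constants depending only on $\alpha$. There are an attention block, in which each $P_m$ has one singular value $d^{-1/2}$, and a rank-three task such that each of the following holds with probability at least $0.9$.*

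1. *Every single module has $\mathrm{err}_\lambda\ge c$ for all $\lambda\ge 0$.*
2. *LoRA + Prefix and Adapter + Prefix have $\mathrm{err}_0\le Ce^{-cn/d}$.*
3. *The full stack has $\mathrm{err}_\lambda\ge c(d/n)^{1/2+\alpha}$ for all $\lambda\ge 0$.*

Finally, one might hope that trained gates switch off a harmful module.

**Proposition 4.3 (Learned gates).** *Replace $P_m$ by $kg_mP_m$, and minimize (2) also over $g$ in the probability simplex. Theorem 3.1(a) remains true for $\kappa$-conditioned stacks. For every $\alpha\in(0,1]$ there are $\kappa$ and $c$, depending only on $\alpha$, with the following property. If $d\le n\le cd^2$, there are an attention block with $\kappa$-conditioned modules and a rank-four task on which, with probability at least $0.9$, the gated full stack has $\mathrm{err}_\lambda\ge c(d/n)^{1/2+\alpha}$ for all $\lambda\ge0$.*

## 5 Conclusion

On linear backbones, a stack can need far more data than its worst member, even when optimization is perfect. Relative to one well-conditioned module, a second costs at most a logarithmic factor in the target accuracy. A third can cost a nearly quadratic factor. This gives a statistical reason to limit the number of active PEFT types, and it singles out two as the largest number that always gives exponential rates.

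## A Related Work

**PEFT composition and theory.** He et al. (2022) describe LoRA, adapters and prefixes in a common form. Li et al. (2026) study sums of PEFT methods algebraically and note that a sum of LoRAs is again a LoRA. Jang et al. (2024) analyze linearized LoRA through the nuclear norm at width of order $\sqrt n$. Arunan J (2026) gives sample bounds for rank-constrained adaptation. Nguyen-Chi et al. (2026) give uniform generalization bounds for trace-norm-bounded updates in several attention modules. Our question is how the learning curve changes when different modules are trained together.

**Combining regularizers.** The norm (3) is an atomic norm (Chandrasekaran et al., 2012). Its closest relative is the latent trace norm of Tomioka & Suzuki (2013). Under additional spectral constraints, they show that it denoises tensors nearly as well as the best single unfolding. Their bound does not vanish with the noise. Oymak et al. (2015) and Mu et al. (2014) show that a *sum* of norms does essentially no better than its best term. A stack is an infimal convolution, and we show that it can do much worse than its worst term.

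März et al. (2020) show that $\ell_1$-synthesis is governed by minimal representations, which need not be the sparse ones. We use the same principle. For general atomic norms, the mean-width method gives errors of order $n^{-1/2}$ (Vershynin, 2015), here $\sqrt{rd/n}$. Theorem 3.1 improves this rate to an exponential for two modules and shows that its exponent is nearly sharp for three.

**Borrowed tools.** The matrix $\Gamma$ is a reachability Gramian of the kind used in bilinear control (Benner & Damm, 2011). Exponential singular value decay for Sylvester equations (Beckermann & Townsend, 2017) and algebraic upper bounds for multi-term equations (Kressner & Uschmajew, 2016) are well known. Lemma B.1 is a standard rank-counting argument of that type. The work here is to connect such decay, in both directions, to the error of the nonlinear estimator (2).

Lemma B.2 is inspired by quasicentral approximate units (Voiculescu, 1979), and Lemma C.1 is a form of the quotient property (Wojtaszczyk, 2010). The tree construction adapts the flow argument for non-amenability (Block & Weinberger, 1992). Theorem 4.1 uses expansion in the spirit of Hastings (2007).

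## B Theoretical Analysis: Upper Bounds

### B.1 Setup

Let $\sigma_i(A)$ be the singular values of $A$ and $\mathrm{tail}_j(A)=\sum_{i>j}\sigma_i(A)$. For a regular stack,
$$c\|X\|_*\le R(X)\le C\|X\|_*.\tag{5}$$
The first inequality is immediate. For the second, take $A_m=P_m^\top(\sum_lP_lP_l^\top)^{-1}XQ_m^{-1}$. Duality of the nuclear and operator norms gives
$$\max_m\|P_m^\top ZQ_m^\top\|\le1\quad\Longrightarrow\quad\langle Z,X\rangle\le R(X)\ \text{ for all }X.\tag{6}$$
We also use the standard inequality $\|AB\|_*\le\sum_i\sigma_i(A)\sigma_i(B)$.

Replace $Q_m$ by $Q_mN^{-1}$ and every update $X$ by $XN^{-1}$. This preserves $R$, optimal decompositions, ranks and balance, and it changes other norms by constant factors. In the deterministic results B.1–B.3 and C.2 we may therefore assume
$$G_m=Q_m^\top Q_m,\qquad\sum_mG_m=I,\qquad\mu I\preceq G_m\preceq I,$$
where $\mu>0$ depends only on $\kappa$ and $k$.

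### B.2 A Filter Common to All Modules

**Lemma B.1 (Spectrum of the Gramian).** *Let $\Delta$ have rank at most $r$, and put $D_l=r\sum_{i=0}^{l-1}(k-1)^i$, with $0^0=1$. Then $\|\Gamma\|\le2$ and $\gamma_{D_l+1}\le2^{1-l}$. For $l\ge1$, $D_l=r$ if $k=1$, $D_l=rl$ if $k=2$, and $D_l\le rk^l$ always.*

*Proof.* The map $\mathcal T(Y)=\sum_mG_mYG_m$ preserves the semidefinite order and satisfies $\mathcal T(I)\preceq I$. Hence the terms with $i\ge l$ in $\Gamma=\sum_i2^{-i}\mathcal T^i(E)$ have total norm at most $2^{1-l}$. Since $G_1=I-G_2-\dots-G_k$, the other terms have range in the span of the ranges of $G_wE$, where $w$ is a word of length less than $l$ in $\{2,\dots,k\}$. This span has dimension at most $D_l$. ∎

**Lemma B.2 (Common filter).** *Let $j\ge1$, let $\tau>0$ satisfy $\tau\ge\gamma_{j+1}$, and put $t=(2\tau)^{\mu/6}$. There is a matrix $0\preceq\Phi\preceq I$ such that*
$$\|Q_m\Phi Q_m^{-1}\|\le1\ \text{ for all }m,\qquad\|E(I-\Phi)\|\le t,\qquad\sigma_{j+1}(\Phi)\le t .$$

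*Proof.* Put $Y=\Gamma+\tau I$, $\beta=\mu/3$ and $\Phi=\exp(-tY^{-\beta})$.

*Step 1: Interpolation.* Fix $G=G_m$. By (4), $GYG\preceq2Y$, so $\|Y^{-1/2}GY^{1/2}\|\le\sqrt2$. The transpose has the same norm. The entire function $F(z)=Y^{-z}GY^z$ thus has norm at most $\sqrt2$ on both lines $\operatorname{Re}z=\pm\frac12$. By the three-lines theorem, the bound holds between them. The Schwarz lemma on the disc $|z|\le\frac12$ gives
$$\|F(z)-G\|\le2(\sqrt2+1)|z|\le5|z| .$$
At $z=\beta/2$ this is less than $\mu$, so $F(\beta/2)+F(\beta/2)^\top\succeq0$. Multiplying on both sides by $Y^{-\beta/2}$ gives
$$Y^{-\beta}G+GY^{-\beta}\succeq0 .$$

*Step 2: Contraction.* For $x_s=\exp(-sY^{-\beta})x$ we have
$$\tfrac{d}{ds}\|Q_mx_s\|^2=-x_s^\top(Y^{-\beta}G+GY^{-\beta})x_s\le0 .$$
Hence $\|Q_m\Phi x\|\le\|Q_mx\|$, which is the first claim.

*Step 3: The row space is nearly fixed.* Let $u$ be a unit vector in the range of $E$. Since $Y\succeq uu^\top$, we have $u^\top Y^{-1}u\le1$. As $2\beta\le1$, Jensen's inequality gives $u^\top Y^{-2\beta}u\le1$. Using $1-e^{-y}\le y$, we get $\|(I-\Phi)u\|\le t\|Y^{-\beta}u\|\le t$.

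*Step 4: Small singular values.* All but $j$ eigenvalues of $Y$ are at most $2\tau$, and $(2\tau)^{-\beta}=t^{-2}$. The corresponding eigenvalues of $\Phi$ are at most $e^{-1/t}\le t$. ∎

**Proposition B.3 (Main inequality).** *Suppose $R(X)\le R(\Delta)$, and let $(A_m)$ be an optimal decomposition of $X$. For every $j\ge1$,*
$$\big[R(\Delta)-R(X)\big]+\sum_m\mathrm{tail}_j(A_m)\le C\sqrt j\,\|X-\Delta\|_F+C\gamma_{j+1}^{\,c}\|\Delta\|_* .\tag{7}$$

*Proof.* Put $H=X-\Delta$. By (5), $R(X)$ and $\|H\|_*$ are at most $C\|\Delta\|_*$. Take $\Phi$ from Lemma B.2, and put $T_m=Q_m\Phi Q_m^{-1}$. Then $X\Phi=\sum_mP_mA_mT_mQ_m$, with $\sigma_1(T_m)\le1$ and $\sigma_{j+1}(T_m)\le Ct$. Therefore
$$R(X\Phi)\le\sum_m\|A_mT_m\|_*\le R(X)-\sum_m\mathrm{tail}_j(A_m)+Ct\|\Delta\|_* .$$
On the other hand, $\Delta=\Delta E$ gives $\|\Delta(I-\Phi)\|_*\le t\|\Delta\|_*$. Also $\|H\Phi\|_*\le\sqrt j\|H\|_F+t\|H\|_*$. Thus
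$$R(X\Phi)\ge R(\Delta)-R(\Delta(I-\Phi))-R(H\Phi)\ge R(\Delta)-C\sqrt j\|H\|_F-Ct\|\Delta\|_* .$$
Combine the two bounds and let $\tau$ decrease to $\gamma_{j+1}$. ∎

**Bridge.** Both terms on the left of (7) are nonnegative. The second gives our upper bounds, and the first gives the lower bound in Theorem 3.2.

### B.3 From Geometry to Samples

The next lemma is standard, and we include its proof.

**Lemma B.4 (Null space).** *Let $n\ge d$. With probability at least $0.9$, every $H$ with $a_i^\top Hx_i=0$ for all $i$ satisfies $\|H\|_F\le95\sqrt{d/n}\,\|H\|_*$.*

*Proof.* Define
$$\xi=\sup_{\|H\|_*\le1}\Big(\mathbb E|a^\top Hx|-\frac1n\sum_i|a_i^\top Hx_i|\Big)\ge0 .$$
Symmetrization and contraction (Ledoux & Talagrand, 1991) give $\mathbb E\xi\le\frac2n\mathbb E\|A^\top B\|$, where $A,B$ are independent standard Gaussian $n\times d$ matrices. The Chevet–Gordon inequality states that $\mathbb E_A\|A^\top B\|\le\sqrt d\|B\|+\|B\|_F$. Since $\mathbb E\|B\|\le\sqrt n+\sqrt d$, we get $\mathbb E\xi\le6\sqrt{d/n}$. So $\xi\le60\sqrt{d/n}$ with probability at least $0.9$.

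Finally, Jensen's inequality in the singular basis of $H$ gives $\mathbb E|a^\top Hx|=\sqrt{2/\pi}\,\mathbb E\|Hx\|\ge\frac2\pi\|H\|_F$. For $H$ in the null space, $\frac2\pi\|H\|_F\le\xi\|H\|_*$ follows. ∎

**Proof of Theorems 3.1(a) and 3.2(a).** Work on the event of Lemma B.4, which depends on neither the stack nor the task. The estimator $X=\hat\Delta_0$ has $R(X)\le R(\Delta)$, and $H=X-\Delta$ lies in the null space.

Let $j\ge r$. Truncate each $A_m$ in an optimal decomposition of $X$ to rank $j$. This shows that $H$ is within nuclear distance $C\sum_m\mathrm{tail}_j(A_m)$ of a matrix of rank at most $kj+r$. By (7),
$$\|H\|_*\le\sqrt{kj+r}\,\|H\|_F+\mathrm{tail}_{kj+r}(H)\le C\sqrt j\|H\|_F+C\gamma_{j+1}^{\,c}\sqrt r\,\|\Delta\|_F .$$
Choose $j=\lfloor c_0n/d\rfloor$, with $c_0$ small enough that Lemma B.4 absorbs the first term. This $j$ is at least $r$ when $n\ge Crd$. We obtain
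$$\mathrm{err}_0\le C\nu^{-1/2}\gamma_{j+1}^{\,c}.$$
For $r=1$ this proves Theorem 3.2(a).

Now apply Lemma B.1. If $k=1$, then $\gamma_{j+1}=0$. If $k=2$, take $l=\lfloor j/r\rfloor$ to get $\gamma_{j+1}\le Ce^{-c\nu}$. If $k\ge3$, take $l=\lfloor\log_k(j/r)\rfloor$ to get $\gamma_{j+1}\le C\nu^{-c}$. ∎

## C Theoretical Analysis: Lower Bounds

### C.1 A Cheaper Fit to the Data

Let $\Pi$ be the orthogonal projector onto the span of the matrices $a_ix_i^\top$. Their law is invariant under signed permutations of rows and of columns. Sign changes force $\mathbb E\Pi$ to be diagonal in the basis of matrix units, and permutations force the diagonal to be constant. Since $\operatorname{tr}\Pi\le n$, every fixed $T$ satisfies $\mathbb E\|\Pi T\|_F^2\le(n/d^2)\|T\|_F^2$. Hence, with probability at least $0.9$,
$$\|\Pi T\|_F\le\frac{\sqrt{10n}}{d}\|T\|_F,\qquad\text{and so}\qquad\|\Pi T\|_*\le\sqrt{10n/d}\,\|T\|_F.\tag{8}$$
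Moreover, comparing objective values shows that any $X$ with zero training loss satisfies $R(\hat\Delta_\lambda)\le R(X)$ for all $\lambda\ge0$.

**Lemma C.1 (Cheaper interpolant).** *Let $(A_m)$ be an optimal decomposition of $\Delta$ in a regular stack. Suppose $j\ge Cn/d$ and $\sigma_j(A_m)\ge\sigma$ for some $m$. With probability at least $0.9$, some $X$ with zero training loss has $R(X)\le R(\Delta)-j\sigma/2$.*

*Proof.* Assume $\sigma>0$, and let $p_i,q_i$ be the singular vectors of $A_m$. Put $T=\sigma P_m(\sum_{i\le j}p_iq_i^\top)Q_m$. Then $R(\Delta-T)\le R(\Delta)-j\sigma$ and $\|T\|_F\le C\sigma\sqrt j$. The matrix $X=\Delta-T+\Pi T$ has zero training loss. By (5) and (8), $R(\Pi T)\le C\sigma\sqrt{jn/d}\le j\sigma/2$. ∎

**Bridge.** It remains to find low-rank tasks whose optimal decompositions have many large singular values.

### C.2 Balanced Stacks

**Lemma C.2 (A rank-one task with high-rank parts).** *Let the stack be regular and balanced, with $O_m=P_m^\top ZQ_m^\top$ orthogonal. Let $\Gamma$ be the Gramian for $E=uu^\top$, where $\|u\|=1$. The task $\Delta=Z^{-\top}\Gamma uu^\top$ has $c\le\|\Delta\|_F\le C$ and the optimal decomposition*
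$$A_m=O_mQ_mB_mQ_m^\top,\qquad B_m=\Gamma\big(I-\tfrac12G_m\big)\Gamma .$$
*In particular, $\sigma_j(A_m)\ge\frac\mu2\gamma_j^2$ for all $j$ and $m$.*

*Proof.* Since $P_m=Z^{-\top}Q_m^{-1}O_m^\top$, we have $P_mA_mQ_m=Z^{-\top}B_mG_m$. By $\sum_mG_m=I$ and (4),
$$\sum_mB_mG_m=\Gamma\Big(\Gamma-\tfrac12\sum_mG_m\Gamma G_m\Big)=\Gamma uu^\top .$$
So $(A_m)$ is a decomposition of $\Delta$.

Because $B_m\succeq\frac12\Gamma^2\succeq0$, we have $\langle Z,P_mA_mQ_m\rangle=\operatorname{tr}(Q_mB_mQ_m^\top)=\|A_m\|_*$. Optimality follows from (6), and the singular value bound follows from $Q_m^\top Q_m\succeq\mu I$.

Finally, $1\le\|\Gamma u\|\le2$. The matrix $Z^{-1}=Q_m^\top O_m^\top P_m^\top$ is bounded. So is $Z$, because $Z^\top(\sum_mP_mP_m^\top)Z=\sum_mQ_m^{-1}Q_m^{-\top}$. ∎

**Proof of Theorem 3.2(b).** Apply Lemma C.2 with $u$ proportional to $N^{-1}v$. In the original coordinates the task has the form $bv^\top$. Put $j=\lceil Cn/d\rceil$, and assume $\gamma_j>0$, since otherwise there is nothing to prove. By Lemma C.1, with probability at least $0.9$,
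$$R(\Delta)-R(\hat\Delta_\lambda)\ge\delta:=c\gamma_j^2\qquad\text{for all }\lambda\ge0 .$$
Apply (7) with index $k^l$, and use Lemma B.1:
$$\delta\le Ck^{l/2}\|\hat\Delta_\lambda-\Delta\|_F+C2^{-cl}.$$
Take the least $l\ge1$ for which the last term is at most $\delta/2$. Then $k^l\le C\delta^{-C}$, so $\|\hat\Delta_\lambda-\Delta\|_F\ge c\gamma_j^{\,C}$. ∎

### C.3 Realization in an Attention Block

**Lemma C.3 (Realization).** *Let $(P_m,Q_m)_{m=1}^3$ be $\kappa$-conditioned in dimension $d_0$, and let $d\ge2d_0$. There is an attention block of dimension $d$ whose LoRA, Prefix and Adapter modules are $\kappa^2$-conditioned and have the form $(P_m\oplus P_m',\,Q_m\oplus Q_m')$, up to orthogonal changes of $U_m$ and $V_m$.*

*Proof.* In dimension $2d_0$, set
$$W_{\rm in}=Q_1\oplus I,\quad W_Q=Q_2Q_1^{-1}\oplus I,\quad W_O=P_3^{-1}P_2\oplus I,\quad W_{\rm out}=P_3\oplus I,$$
and choose $M$ so that
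$$W_OM=\begin{pmatrix}0&P_3^{-1}P_1\\Q_3Q_2^{-1}&0\end{pmatrix}.$$
Let $J$ swap the two halves. The three modules are
$$\big((P_1\oplus Q_3Q_2^{-1})J,\ Q_1\oplus I\big),\qquad(P_2\oplus I,\ Q_2\oplus I),\qquad\big(P_3\oplus I,\ J(Q_3\oplus P_3^{-1}P_1)\big).$$
Absorb $J$ into $U_1$ and $V_3$, which does not change (2). Pad all frozen matrices with identities to reach dimension $d$. ∎

Call a $\kappa$-conditioned stack of two or three modules in dimension $d_1$ a *core of level $\sigma$* if:

- $Q_m=P_m^{-1}$ for all $m$;
- there are $A_m\succeq0$ such that $\Delta_1=\sum_mP_mA_mP_m^{-1}$ has rank one and $\|\Delta_1\|_F\le3$;
- some $A_m$ has at least $d_1/3$ eigenvalues that are at least $\sigma$.

**Lemma C.4 (From cores to lower bounds).** *Suppose there is a core of level $\sigma$ with $C\nu\le d_1\le d/(2r)$. Then there are an attention block with $\kappa^2$-conditioned modules and a rank-$r$ task on which, with probability at least $0.9$, the corresponding stack has $\mathrm{err}_\lambda\ge c\sqrt{d_1}\,\sigma$ for all $\lambda\ge0$. This persists under perturbations of $P_m,Q_m$ of norm at most $cd_1\sigma$.*

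*Proof.* Take the direct sum of $r$ copies of the core and its task, and put $d_0=rd_1$. If there are two modules, let the third be $(I,I)$. Apply Lemma C.3, and pad the task with zeros to obtain $\Delta$.

The matrix $Z=I_{d_0}\oplus0$ satisfies $P_m^\top ZQ_m^\top=Z$ for the active modules. By (6), the given decomposition is optimal and $R(\Delta)=\langle Z,\Delta\rangle$. Lemma C.1, with $j=\lceil d_0/3\rceil$, gives
$$\langle Z,\hat\Delta_\lambda\rangle\le R(\hat\Delta_\lambda)\le\langle Z,\Delta\rangle-d_0\sigma/6 .$$
Thus $\sqrt{d_0}\,\|\hat\Delta_\lambda-\Delta\|_F\ge d_0\sigma/6$. Divide by $\|\Delta\|_F\le3\sqrt r$.

A small perturbation of norm $\delta$ replaces $P_m$ by $P_m(I+F_m)$ and $Q_m$ by $(I+F_m')Q_m$, where $\|F_m\|,\|F_m'\|\le C\delta$. It therefore changes $R$ by a factor between $1-C\delta$ and $1+C\delta$. The right side of the display grows by at most $C\delta r$, which is at most $d_0\sigma/12$ when $\delta\le cd_1\sigma$. Such a $\delta$ is small, because $d_1\sigma/3\le\operatorname{tr}\Delta_1\le3$. ∎

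Lemma C.1 only requires an upper bound on the sample size. The same instance therefore works for all smaller sample sizes.

### C.4 Two Modules: A Path

**Proof of Theorem 3.1(b).** Let $S$ be the adjacency matrix of the path on $d_1$ vertices. Put
$$G_1=\tfrac12I+\tfrac18S,\qquad G_2=I-G_1,\qquad Q_m=G_m^{1/2},\qquad P_m=Q_m^{-1}.$$
This stack is $2$-conditioned and balanced, with $Z=O_m=I$ and $\mu=\frac14$. Lemma C.2, with $u=e_1$, makes it a core of level $\gamma_{d_1}^2/8$.

The vectors $G_1^ie_1$ span the space, so $\Gamma$ is invertible. Define the norm $|y|=\|\Gamma^{-1/2}y\|$. Equation (4) gives $|e_1|\le1$ and $|G_1y|\le\sqrt2|y|$. With $e_0=0$, the recursion $e_{i+1}=(8G_1-4I)e_i-e_{i-1}$ then gives $|e_i|\le17^{i-1}$. Hence
$$\gamma_{d_1}^{-1}\le\operatorname{tr}\Gamma^{-1}\le d_117^{2d_1}.$$
Apply Lemma C.4 with $d_1=\lceil C\nu\rceil$. The condition $d_1\le d/(2r)$ follows from $n\le cd^2$. ∎

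### C.5 Three Modules: A Tree

**Proof of Theorem 3.1(c).** Here constants depend only on $\alpha$. Put $\theta=2^{-\alpha/2}<1$ and $s=\theta^2/2<\frac12$. We write a rank-one matrix as $X_1+X_2+X_3$, where each $X_m$ is similar to a nonnegative diagonal matrix by a uniformly well-conditioned similarity.

*Step 1: Coordinates.* Take the complete binary tree with depths $0,\dots,h$. Give every node three coordinates, called ports $0$, $1$ and $2$. Then $d_1=3(2^{h+1}-1)$. Each edge joins port $1$ or $2$ of a parent to port $0$ of its child, and no port lies on two edges. Let $e$ be port $0$ of the root, and put $\Delta_1=(2/\theta)ee^\top$.

*Step 2: The third module.* Define $X_3$ as a direct sum. On the two ports of an edge whose parent has depth $\ell$, with the parent first, it is
$$s^\ell\begin{pmatrix}1&1\\-\theta&-\theta\end{pmatrix}.$$
On ports $1$ and $2$ of every leaf it is $s^h$, and on $e$ it is $0$.

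The displayed matrix has the distinct eigenvalues $s^\ell(1-\theta)$ and $0$, and its eigenvectors do not depend on $\ell$. Thus $X_3=P_3A_3P_3^{-1}$, with $A_3\succeq0$ diagonal and $\|P_3^{\pm1}\|\le C$. The leaves give $2^{h+1}\ge d_1/3$ eigenvalues equal to
$$s^h=2^{-(1+\alpha)h}\ge d_1^{-1-\alpha}.$$

*Step 3: The remainder.* View $\Delta_1-X_3$ as a matrix of $3\times3$ blocks indexed by nodes. Since $\theta s^{\ell-1}=(2/\theta)s^\ell$, its diagonal block at every node of depth $\ell$, including the root and the leaves, is
$$s^\ell D,\qquad D=\operatorname{diag}(2/\theta,-1,-1).$$
Its other nonzero blocks join a parent of depth $\ell$ to a child and have norm at most $s^\ell$.

In an orthonormal basis in which port $0$ is $(1,1,1)/\sqrt3$, every diagonal entry of $D$ equals $\eta=(2/\theta-2)/3>0$. In that basis write $D=D'+D''$, where $D'$ is upper triangular with diagonal $(0.4\eta,0.5\eta,0.6\eta)$ and $D''$ is lower triangular with diagonal $(0.6\eta,0.5\eta,0.4\eta)$. Both matrices are diagonalizable over the reals.

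Let $X_1$ have diagonal blocks $s^\ell D'$, together with those off-diagonal blocks of $\Delta_1-X_3$ whose row node has even depth. Let $X_2$ have diagonal blocks $s^\ell D''$ and the remaining off-diagonal blocks. Then $X_1+X_2+X_3=\Delta_1$.

*Step 4: Uniform diagonalization.* Conjugate each node by one fixed matrix that diagonalizes $D'$, and list the nodes of even depth first. Then $X_1$ becomes
$$\begin{pmatrix}\Lambda&B\\0&\Lambda'\end{pmatrix}=\begin{pmatrix}I&T\\0&I\end{pmatrix}\begin{pmatrix}\Lambda&0\\0&\Lambda'\end{pmatrix}\begin{pmatrix}I&-T\\0&I\end{pmatrix},$$
where $\Lambda,\Lambda'$ are positive diagonal matrices. Here $T_{pq}=B_{pq}/(\Lambda'_{qq}-\Lambda_{pp})$ if $p$ and $q$ belong to adjacent nodes, and $T_{pq}=0$ otherwise.

On an edge whose parent has depth $\ell$, the parent's eigenvalues are at least $0.4\eta s^\ell$ and the child's are at most $0.3\eta s^\ell$. Also $|B_{pq}|\le Cs^\ell$. So the entries of $T$ are bounded by $C$. Each row and column has at most nine nonzero entries, which gives $\|T\|\le C$.

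Therefore $X_1=P_1A_1P_1^{-1}$, with $A_1\succeq0$ and $\|P_1^{\pm1}\|\le C$ independently of $h$. The same argument, with odd depths first, applies to $X_2$.

*Step 5: Conclusion.* We have built a core of level $d_1^{-1-\alpha}$ whose conditioning depends only on $\alpha$. Choose the least $h\ge1$ with $d_1\ge C\nu$. Then $d_1$ is of order $\nu$, and $d_1\le d/(2r)$ when $n\le cd^2$. Lemma C.4 gives error at least $c\nu^{-1/2-\alpha}$ and tolerates perturbations of size $c\nu^{-\alpha}$. ∎

## D Proofs for the Case Studies

### D.1 Random Backbones

**Proof of Theorem 4.1.** The modules are $(W_2W_1,I)$, $(W_2,W_1)$ and $(I,W_2W_1)$. Outside an event of probability at most $2e^{-d/2}$, both $\|\Xi_i\|$ are at most $3\sqrt d$. The singular values of $W_i$ then lie in $[1/4,7/4]$, and the stack is $16$-conditioned. By Theorem 3.2(b), it suffices to prove $\gamma_j\ge cj^{-C}$ for all $j\le d/4$ and all $v$.

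For a $d\times j$ matrix $F$ with orthonormal columns, let $F_\perp$ be an orthonormal basis of the complement. For symmetric $K$, put
$$\partial_F(K)=\|F_\perp^\top KF\|_F=\|KFF^\top-FF^\top K\|_F/\sqrt2 .$$

*Step 1: One subspace.* Fix $F$ with $j\le d/4$. The matrices $W_2F$ and $W_2F_\perp$ are independent. Condition on $W_2F$, and suppose its least singular value is at least $1/4$. The $d-j$ rows of $(W_2F_\perp)^\top W_2F$ are then independent Gaussian vectors with covariance at least $\frac{s^2}{16d}I$. In dimension $p=j(d-j)$, their joint density is at most $(16d/2\pi s^2)^{p/2}$. A ball of radius $\epsilon\sqrt j$ has volume at most $(2\pi e\epsilon^2j/p)^{p/2}$. Hence
$$\Pr\big[\sigma_{\min}(W_2F)\ge\tfrac14,\ \partial_F(W_2^\top W_2)\le\epsilon\sqrt j\,\big]\le(C\epsilon)^{j(d-j)}.$$
The same bound holds independently with $W_1^\top$ in place of $W_2$. For small $\epsilon$, both events occur with probability at most $(C\epsilon)^{3jd/2}$.

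*Step 2: All subspaces.* The matrices $F$ have an $\epsilon/24$-net in operator norm of size at most $(72/\epsilon)^{jd}$. If $\|K\|\le4$, moving to the nearest net point changes $\partial_F(K)$ by at most $\epsilon\sqrt j/2$. The union bound is $\sum_{j\ge1}(C\sqrt\epsilon)^{jd}\le e^{-d}$ for a small constant $\epsilon$.

So, with total probability at least $1-3e^{-d/2}$, every $F$ with $j\le d/4$ has $\partial_F(W_1W_1^\top)\ge\epsilon\sqrt j/2$ or $\partial_F(W_2^\top W_2)\ge\epsilon\sqrt j/2$. Put
$$K_1=(W_1W_1^\top)^{-1},\qquad K_2=I,\qquad K_3=W_2^\top W_2 .$$
The commutator identity $[K,FF^\top]=-K[K^{-1},FF^\top]K$ shows that $\max\{\partial_F(K_1),\partial_F(K_3)\}\ge c\sqrt j$.

*Step 3: Growth of the spectrum.* We have $G_m=L^\top K_mL$, where $L=W_1N^{-1}$ and $\|L^{\pm1}\|\le C$. Let $F$ span the top $j$ eigenvectors of $L\Gamma L^\top$, so that $L\Gamma L^\top\succeq c\gamma_jFF^\top$. Choose $K\in\{K_1,K_3\}$ with $\partial_F(K)\ge c\sqrt j$. By (4),
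$$\Gamma\succeq c\gamma_j\,L^\top\big(FF^\top+KFF^\top K\big)L .$$
The $j$ singular values of $F_\perp^\top KF$ are at most $16$, and their squares sum to at least $cj$. So at least $\lceil c_1j\rceil$ of them exceed $c_1$, for a constant $c_1\in(0,1)$. In the basis $(F,F_\perp)$,
$$(F\ \ KF)=\begin{pmatrix}I&0\\0&F_\perp^\top KF\end{pmatrix}\begin{pmatrix}I&F^\top KF\\0&I\end{pmatrix},$$
and the last factor has a bounded inverse. Thus $(F\ \ KF)$ has at least $j+\lceil c_1j\rceil$ singular values above a constant. It follows that
$$\gamma_{j+\lceil c_1j\rceil}\ge c\gamma_j\qquad(j\le d/4).$$
Iterating from $\gamma_1\ge1$ gives $\gamma_j\ge cj^{-C}$ for $j\le d/4$. The event in Step 2 does not depend on $v$. ∎

### D.2 Top-2 Selection

**Proof of Proposition 4.2.** Take the tree block of Section C.5 with $r=1$, padded to dimension $d-2$. Append two coordinates $f_1,f_2$, and put $\delta=d^{-1/2}$. Let $(W_{\rm in},W_Q,M,W_O,W_{\rm out})$ act as $(1,1,\delta^{-1},\delta,1)$ on $f_1$ and as $(1,1,\delta,\delta^{-1},\delta)$ on $f_2$.

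On these coordinates every $Q_m$ is the identity. The prefix has $P=\operatorname{diag}(\delta,1)$, while LoRA and the adapter have $P=\operatorname{diag}(1,\delta)$. The task $\Delta$ is the tree task plus $f_1f_1^\top+f_2f_2^\top$.

*Pairs.* Both pairs that contain the prefix are regular, with a constant depending only on $\alpha$. Theorem 3.1(a) gives claim 2.

*The full stack.* It is also regular. Assign $f_1f_1^\top$ to LoRA and $f_2f_2^\top$ to the prefix, and extend $Z$ by the identity on $f_1,f_2$. Then (6) again certifies optimality, and the argument of Lemma C.4 gives claim 3.

*Single modules.* Let $f$ be the coordinate on which the module has $P=\delta$. Here $R(X)=\|P^{-1}XQ^{-1}\|_*$. Separating the row $f$ from the other rows gives
$$\sqrt d\,|f^\top Xf|\le R(X)\le C\sqrt d\,\|X\|_F .$$
The matrix $\Pi\Delta$ has zero training loss. By (8), with probability at least $0.9$,
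$$|f^\top\hat\Delta_\lambda f|\le C\|\Pi\Delta\|_F\le C\sqrt n/d\le\tfrac12$$
for all three modules and all $\lambda$. Since $f^\top\Delta f=1$ and $\|\Delta\|_F\le C$, claim 1 follows. ∎

### D.3 Learned Gates

**Proof of Proposition 4.3.** Write $z_m=kg_m$, and let $R_z$ be the norm (3) for the gated stack.

*Upper bounds.* Some $z_m$ is at least $1$, so every gated stack is $k\kappa$-regular. A joint minimizer also minimizes (2) with its own gates held fixed. Theorem 3.1(a) holds simultaneously for all regular stacks, so it applies.

*Lower bound.* Take the tree core with $d_1$ of order $\nu=n/d$, and put $b=\operatorname{tr}\Delta_1=2/\theta$. Append coordinates $f_1,f_2,f_3$. On $f_l$, let $Q_m=1$, and let $P_m=1$ if $m=l$ and $P_m=1/30$ otherwise. Realize this stack by Lemma C.3. The task is
$$\Delta=\Delta_1+K\sum_lf_lf_l^\top,$$
where $K\ge1$ is chosen below.

For gates $z$, put $\delta=\max_mz_m-1\in[0,2]$ and
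$$Z_z=\frac{I_{d_1}}{1+\delta}\ \oplus\ \operatorname{diag}\big(\min\{1/z_l,10\}\big)_{l=1}^3\ \oplus\ 0 .$$
Since $z_m\le3$, this matrix satisfies the hypothesis of (6) for $R_z$. Also $\|Z_z\|_F\le C\sqrt\nu$. At uniform gates it certifies that the natural decomposition is optimal and that $R(\Delta)=b+3K$.

Because $\sum_lz_l=3$, we have $\sum_l1/z_l-3=\sum_l(z_l-1)^2/z_l\ge\delta^2/3$. If any term is truncated at $10$, the truncated sum still exceeds $3+\delta^2/3$. Hence, for every $z$,
$$\langle Z_z,\Delta\rangle\ge b(1-\delta)+3K+K\delta^2/3\ge R(\Delta)-\frac{3b^2}{4K}.$$

Lemma C.1 gives an interpolant at uniform gates whose cost is at most $R(\Delta)-c\nu^{-\alpha}$. Any joint minimizer $(z,\hat\Delta_\lambda)$ therefore satisfies
$$\langle Z_z,\hat\Delta_\lambda\rangle\le R_z(\hat\Delta_\lambda)\le R(\Delta)-c\nu^{-\alpha}.$$
Choose $K=C\nu^\alpha$ with $C$ large, and subtract the last two displays. This gives $\|\hat\Delta_\lambda-\Delta\|_F\ge c\nu^{-1/2-\alpha}$. Since $\|\Delta\|_F\le C\nu^\alpha$, the relative error is at least $c\nu^{-1/2-2\alpha}$. Replacing $\alpha$ by $\alpha/2$ completes the proof. ∎

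## E Limitations

The results concern linear backbones, additive module effects, noiseless Gaussian data and global minimizers of (2) at over-parameterized width. They do not cover softmax attention, nonlinear adapters, narrow modules, early stopping or input-dependent routing. They provide a mechanism consistent with the Top-2 finding of Hermes, but do not show that this mechanism causes that finding.

The lower bounds are worst-case over tasks, including in Theorem 4.1. They allow any tuning of the common weight decay. They do not cover tuning a separate weight for each module on validation data, which includes selection as a limiting case. Finally, the exponent for three modules is determined only in the limit of a large condition bound. Its exact value at fixed $\kappa$ remains open.
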